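\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{When Do Optimal Dividends Lead to Certain Ruin?\\ An Integral Test for Stochastic Interest Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An insurance company maximises its expected discounted dividends. Its surplus is a Brownian motion with drift or a possibly perturbed Cram\'er--Lundberg process with small claims, with mean gain $\mu>0$ and adjustment coefficient $R$. The short rate $r\ge0$ is independent of the surplus, need not be Markovian, and gives a perpetuity the finite price $1/y_t$.
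\\For rates with bounded paths, we prove that an optimally run company has a chance to survive forever exactly in those scenarios in which $\int_0^\infty r_ty_t\md t<\infty$. For deterministic rates the condition reads $\int_0^\infty y_t^2\md t<\infty$.
\\For uniformly low rates, we find the asymptotic law of the ruin time: after an initial phase, ruin occurs with intensity $r_ty_t/(R\mu)$.

\vspace{6pt}\noindent
{\bf Key words:} dividends, stochastic interest rate, ruin probability, integral test, Cram\'er--Lundberg model, Brownian risk model.

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 60G51.
\end{abstract}

\section{Introduction}
\subsection{General Introduction}
The shareholders of an insurance company care about its dividends, while policyholders and regulators care about its survival. De Finetti \cite{definetti} proposed to maximise the expected discounted dividends. For a constant discounting rate, the solution is a barrier strategy in the Brownian model \cite{shreve,astak} and a band strategy in the Cram\'er--Lundberg model \cite{azcue}; see the survey \cite{survey}. In both cases the surplus stays bounded, so that \emph{ruin is certain}.
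This conclusion, also stressed by Radner and Shepp \cite{radnershepp}, has been influential. Dutta and Radner \cite{dutta} use it to argue that markets do not select profit-maximising firms. Actuaries have responded with rising barriers \cite{gerber}, constraints on the ruin probability \cite{hipp} and rewards for a long lifetime \cite{thonhauser}. These remedies either give up optimality or change the objective.

Another line of research keeps the objective and makes the discounting random. Jiang and Pistorius \cite{jp} and Akyildirim et al.\ \cite{agrs} let a Markov chain drive the rate. Eisenberg \cite{eis} and Tian and Zhang \cite{tian} consider Ornstein--Uhlenbeck rates. Bandini et al.\ \cite{bandini} solve the Brownian model with an independent Cox--Ingersoll--Ross (CIR) short rate.
\\Our starting point is the paper of Eisenberg and Mishura \cite{em}, who ask whether a constant rate is an acceptable assumption in times of very low interest. For a deterministic income and a volatile exponential CIR discounting factor, they find that the optimal agent may stop spending for good. A company behaving like this could escape ruin. Their effect relies on a discounting factor that can increase, but it suggests a question that makes sense for ordinary non-negative rates: \emph{which interest rates make ruin certain?}

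In the present paper we answer this question by an integral test. The surplus is a Brownian motion with drift, a Cram\'er--Lundberg process or a sum of both, with mean gain $\mu>0$, small claims and adjustment coefficient $R$. The short rate $r$ is a non-negative c\`adl\`ag process, independent of the surplus, under which a perpetuity has a finite price. Let $y_t$ be the yield of this perpetuity, also called the consol yield.
\begin{itemize}
\item If $r$ has bounded paths then, given the interest rate scenario, an optimal strategy avoids ruin with positive probability if and only if
\[
\int_0^\infty r_t\,y_t\md t<\infty .
\]
The test does not involve the surplus. For unbounded paths the condition remains sufficient, and it is necessary with $r_t\wedge1$ in place of $r_t$. For deterministic rates, survival is possible if and only if $y$ is square integrable (Theorem \ref{thm:test}).
\item If $r\le\bar r$ and $\bar r\to0$, the conditional probability of surviving a time $t\ge1/\bar r$ is asymptotically the survival probability without dividends, multiplied by
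\[
\exp\Big(-\frac1{R\mu}\int_0^t r_u\,y_u\md u\Big).
\]
This holds uniformly over all such rate processes (Theorem \ref{thm:low}).
\end{itemize}
For instance, ruin is certain for $r_t=(1+t)^{-1/2}$, but not for $r_t=(1+t)^{-0.51}$ or under hyperbolic discounting. We are not aware of an earlier criterion of this kind, even for a Brownian surplus and a deterministic rate.

At this level of generality we cannot expect to compute an optimal strategy, and we do not use a Hamilton--Jacobi--Bellman equation. Instead, we compare an arbitrary optimal strategy with two modifications: withholding some dividends, and paying some in advance. This determines, up to constants and sharply for low rates, how much ruin probability the company accepts in return for its dividends.

The next subsection introduces the model and collects facts about general strategies. Section 2 contains the two modifications, the theorems, examples and a conclusion. The lemmas are proved in the appendix, Section \ref{app}.

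\subsection{Preliminaries}
\paragraph{The surplus.} Let
\[
X_t=x+pt+\sigma B_t-\sum_{i=1}^{J_t}U_i,\qquad x>0,
\]
where the standard Brownian motion $B$, the Poisson process $J$ of intensity $\lambda$ and the i.i.d.\ claims $U_i>0$ are independent. We allow $\sigma=0$ or $\lambda=0$, but not both, and assume $\mu:=p-\lambda\mE[U_1]>0$. By \emph{small claims} we mean Cram\'er's condition: the function $\kappa(u):=\log\mE[e^{-u(X_1-x)}]$ has a zero $R>0$, and $\mE[U_1e^{RU_1}]<\infty$. Put $\gamma:=-\kappa(R/2)>0$. The letter $c$ denotes positive constants, changing from line to line, which depend only on the law of $X-x$ unless stated otherwise.

We write $\mP^z$, $\mE^z$ if $X$ starts at $z$, and set
\[
\tau^0:=\inf\{t:X_t<0\},\qquad \varphi(z):=\mP^z[\tau^0=\infty],\qquad\psi:=1-\varphi .
\]
Lundberg's inequality says $\psi(z)\le e^{-Rz}$. Also, $\varphi(0)>0$ if and only if $\sigma=0$.

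\begin{Lem}\label{lem:phi}
On $[0,\infty)$ the function $\varphi$ is absolutely continuous and has a right-continuous right derivative $\varphi'$. The function $e^{Rz}\varphi'(z)$ lies between two positive constants and converges as $z\to\infty$. If $\theta$ is the exit time of $X$ from $[0,L)$ and $0\le z\le L$, then
\begin{equation}\label{exit}
\mP^z[X_\theta=L]=\frac{\varphi(z)}{\varphi(L)},\qquad \mE^z[\theta]\le\frac{L\varphi(z)}{\mu\varphi(L)} .
\end{equation}
\end{Lem}

\paragraph{The interest rate.} Let $\{\mG_t\}$ be a filtration satisfying the usual conditions and independent of $X$. We work on a product space, so that conditioning on $\mG:=\mG_\infty$ means integrating out $X$. The short rate $r\ge0$ is c\`adl\`ag and adapted to $\{\mG_t\}$. Define
\[
\Lambda_t:=e^{-\int_0^tr_u\md u},\qquad A_t:=\mE\Big[\int_t^\infty\Lambda_u\md u\,\Big|\,\mG_t\Big],\qquad y_t:=\frac{\Lambda_t}{A_t},\qquad I_t:=\int_0^tr_uy_u\md u .
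\]
We always assume $\mE[A_0]<\infty$. Then $A$ is a strictly positive c\`adl\`ag supermartingale, and $A_\infty=\Lambda_\infty=0$. If $r\le\bar r$, then $y\le\bar r$. For $k\in\mathbb Z$ and $N>0$ put
\[
T_k:=\inf\{t:A_t\le2^{-k}\},\qquad w_k:=2^k\Lambda_{T_k},\qquad \nu_N:=\inf\{t:I_t+y_t\ge N\}.
\]
The $T_k$ are finite, and the intervals $[T_k,T_{k+1})$ partition $[0,\infty)$.

\begin{Lem}\label{lem:rate}
We have $\mE\big[\sum_kw_k\one_{[T_k<\nu_N]}\big]\le8N$. Almost surely, $I_\infty<\infty$ if and only if $\sum_kw_k<\infty$.
\end{Lem}

\paragraph{The strategies.} Let $\{\mF_t\}$ be the augmented filtration generated by $X$ and $\{\mG_t\}$. The letter $s$ always denotes a finite $\{\mF_t\}$-stopping time, and $\mE_s$, $\mP_s$ denote conditioning on $\mF_s$. By independence, $\{\mG_t\}$-martingales are $\{\mF_t\}$-martingales, and $X$ remains a L\'evy process in the \emph{enlarged filtration} $\{\mF_t\vee\mG\}$.

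A strategy is an $\{\mF_t\}$-adapted, non-decreasing, left-continuous process $C$ with $C_0=0$, where $C_t$ is the amount paid in $[0,t)$. Let $X^C:=X-C$ and $\tau:=\inf\{t:X^C_t<0\}$. We only admit strategies for which $\md C$ is carried by $\{t:\inf_{u\le t}X^C_{u+}\ge0\}$. Thus no payment exceeds the surplus, and nothing is paid after $\tau$. A strategy is \emph{optimal} if it maximises
\[
V^C:=\mE\Big[\int_{[0,\infty)}\Lambda_t\md C_t\Big].
\]

\begin{Lem}\label{lem:exist}
The supremum of $V^C$ is finite, and an optimal strategy exists.
\end{Lem}

\begin{Lem}\label{lem:value}
For every $\eps>0$ there is a constant $c_\eps$ with the following property. Suppose that the company has the $\mF_s$-measurable surplus $z\ge0$ at time $s$. Given $\mF_s$, the expected discounted dividends from then on are
\begin{enumerate}
\item[(a)] at most $(\mu\varphi(z)+\eps)A_s+(z+c_\eps)\Lambda_s$ under every strategy;
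\item[(b)] at least $\varphi(z)\big((\mu-\eps)A_s-c_\eps\Lambda_s\big)$ under a suitable strategy.
\end{enumerate}
\end{Lem}

Fix a strategy $C$ and let $Y_t:=X_{t\wedge\tau}-C_t$. Then $\varphi(Y_t)=0$ for $t>\tau$, because $Y_{\tau+}\le0$, with strict inequality if $\sigma=0$. We label the paid money by $v\in[0,C_\infty)$. The \emph{unit} $v$ is paid at the time $t_v:=\inf\{t:C_t>v\}$ and at the surplus level $z_v:=X_{t_v}-v\ge0$, which lies in $[Y_{t_v+},Y_{t_v}]$. Define
\[
H_t:=\int_0^{C_t}\varphi'(z_v)\md v,\qquad \Phi_t:=\mE[\varphi(Y_t)\,|\,\mG].
\]
The next lemma is a version of the classical martingale approach to ruin, cf.\ \cite{gerber}. It shows that $H$ is the ruin probability created by the dividends.

\begin{Lem}\label{lem:mart}
The process $\varphi(Y_t)+H_t$ is a uniformly integrable martingale in the enlarged filtration, and $\varphi(Y_t)\to\one_{[\tau=\infty]}$ a.s.
\end{Lem}

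In particular $\mE_s[H_\infty-H_s]\le\varphi(Y_s)$. The process $\Phi_t=\varphi(x)-\mE[H_t|\mG]$ is left-continuous, non-increasing and adapted to $\{\mG_t\}$, with limit $\Phi_\infty=\mP[\tau=\infty|\mG]$.

Our main object is the created ruin probability, weighted by the value of the perpetuity which it puts at risk:
\[
D_s:=\mE_s\Big[\int_{[s,\infty)}A_t\md H_t\Big],\qquad D_\infty:=0 .
\]
By optional projection and Lemma \ref{lem:mart},
\begin{equation}\label{D}
D_s=\mE_s\Big[\int_s^\infty\Lambda_t(H_t-H_s)\md t\Big]=\mE_s\Big[\int_s^\infty\Lambda_t\psi(Y_t)\md t\Big]-A_s\psi(Y_s)\le A_s .
\end{equation}
The last two lemmas limit the time which any strategy can spend at a low surplus.

\begin{Lem}\label{lem:delay}
Let $r\le\bar r$ with $\bar r\in(0,\infty]$, and let $\eps>0$. There is a finite constant $\beta=\beta(\eps,\bar r)$, tending to $0$ as $\bar r\to0$, such that on $\{\varphi(Y_s)>0\}$
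\[
\mE_s\Big[\int_s^\tau\Lambda_t\psi(Y_t)\md t\Big]\le\eps D_s+\big(ce^{-RY_s/2}+\beta\big)\varphi(Y_s)\Lambda_s .
\]
\end{Lem}

\begin{Lem}\label{lem:square}
The function $m(t):=\mE[e^{-RX^C_t/2}\,|\,\mG]$ satisfies $\sum_{n\ge0}\sup_{t\in[n,n+1)}m(t)^2\le c$ a.s.
\end{Lem}

\section{Main Results}
Throughout this section $C$ is an arbitrary optimal strategy. No modification of $C$ from time $s$ on can have a larger $\mF_s$-conditional value on a set of positive probability, since using it on that set would increase $V^C$.

\subsection{Two modifications of an optimal strategy}
\paragraph{Withholding dividends.} We work on $\{\varphi(Y_s)>0\}$; elsewhere $D_s=0$. Let $\mW\subset[C_s,C_\infty)$ be a set of units, let $\omega(v)$ be the Lebesgue measure of $\mW\cap[0,v]$, and assume that $\omega(C_t)$ is adapted. The strategy $C_t-\omega(C_t)$ omits the units in $\mW$ and pays every other unit $v$ at the level $z_v+\omega(v)$. Suppose that, for some $\alpha\in(0,1)$,
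\begin{equation}\label{alpha}
\varphi'(z_v+\omega(v))\le(1-\alpha)\varphi'(z_v)\qquad\mbox{for all }v\in[C_s,C_\infty)\setminus\mW .
\end{equation}
The difference $G_t:=\varphi(Y_t+\omega(C_t))-\varphi(Y_t)$ lies in $[0,\psi(Y_t)]$ and is constant after $\tau$. Apply Lemma \ref{lem:mart} to both strategies, stopped at $\tau$. It shows that $G_t-\alpha(H_t-H_s)$, $t\ge s$, is a submartingale in the enlarged filtration, starting at zero. Multiplying by $\Lambda_t$, integrating and using \eqref{D}, we get
\begin{equation}\label{with1}
\alpha D_s\le\mE_s[A_\tau G_{\tau+}]+\mE_s\Big[\int_s^\tau\Lambda_t\psi(Y_t)\md t\Big].
\end{equation}
When $C$ is ruined, the modified company has a surplus $z$ with $\varphi(z)=G_{\tau+}$. If $z\ge0$, let it continue with the strategy of Lemma \ref{lem:value}(b). Since $C$ is optimal,
\begin{equation}\label{with2}
\mE_s\big[G_{\tau+}\big((\mu-\eps)A_\tau-c_\eps\Lambda_\tau\big)\big]\le\mE_s\Big[\int_{\mW}\Lambda_{t_v}\md v\Big].
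\end{equation}

\paragraph{Paying in advance.} Let $0<h\le1\le z_0$ and work on $\{Y_s>z_0\}$. Put
\[
\theta:=\inf\{t\ge s:Y_{t+}\le z_0\},\qquad \xi:=Y_\theta\wedge z_0 .
\]
The modified company pays the extra amount $h$ at time $s$, follows $C$ on $[s,\theta)$ and pays $Y_\theta-\xi$ at time $\theta$. It is left with $\xi-h$ and, if solvent, continues as in Lemma \ref{lem:value}(b). The strategy $C$ also pays at least $Y_\theta-\xi$ at time $\theta$, and its remaining dividends come from the surplus $\xi$. Lemma \ref{lem:value}(a) and optimality yield
\begin{equation}\label{adv1}
h\Lambda_s\le\mE_s\Big[\Big(\mu\big(\varphi(\xi)-\varphi(\xi-h)\big)+2\eps\Big)A_\theta+(z_0+2c_\eps)\Lambda_\theta\Big],
\end{equation}
where the integrand is zero on $\{\theta=\infty\}$. Since $\psi(Y)$ is a submartingale in the enlarged filtration and $\psi(Y_{\theta+})\ge\psi(z_0)$, we obtain from \eqref{D} and Lemma \ref{lem:mart}
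\begin{equation}\label{adv2}
\psi(z_0)\,\mE_s[A_\theta]\le A_s\psi(Y_s)+D_s,\qquad \psi(z_0)\,\mP_s[\theta<\infty]\le\mP_s[\tau<\infty].
\end{equation}

\begin{Prop}\label{prop:crude}
For every optimal strategy and every $s$,
\begin{align}
D_s&\le c\,\varphi(Y_s)\Lambda_s,\label{upper}\\
\Lambda_s&\le c\big(A_s\psi(Y_s)+D_s+\Lambda_s\mP_s[\tau<\infty]\big)\quad\mbox{on }\{Y_s>1\}.\label{lower}
\end{align}
\end{Prop}

\begin{proof}
Inequality \eqref{lower} follows from \eqref{adv1} and \eqref{adv2} with $h=z_0=\eps=1$.

By Lemma \ref{lem:phi} there is a $K$ such that $\varphi'(z+u)\le\varphi'(z)/2$ for all $z\ge0$ and $u\ge K$. Withhold the units in $[C_s,C_s+K)$, so that \eqref{alpha} holds with $\alpha=1/2$. The units $v\ge C_s$ with $z_v\le1$ have expected measure at most $c\,\mE_s[H_\infty-H_s]\le c\varphi(Y_s)$. Other units exist only if $Y$ exceeds $1$ at or after $s$, which has probability at most $\varphi(Y_s)/\varphi(1)$. So the right side of \eqref{with2} is at most $c\varphi(Y_s)\Lambda_s$.

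Also $\mE_s[G_{\tau+}\Lambda_\tau]\le\varphi(Y_s)\Lambda_s$ by Lemma \ref{lem:mart}. Taking $\eps=\mu/2$ in \eqref{with2} gives $\mE_s[A_\tau G_{\tau+}]\le c\varphi(Y_s)\Lambda_s$. Now \eqref{with1} and Lemma \ref{lem:delay}, with $\eps=1/4$ and $\bar r=\infty$, show that
\[
\tfrac12D_s\le\tfrac14D_s+c\varphi(Y_s)\Lambda_s .
\]
As $D_s$ is finite, \eqref{upper} follows.
\end{proof}

\subsection{The integral test}
We first exclude that an optimal strategy forces ruin by a finite date.

\begin{Lem}\label{lem:noliq}
For an optimal strategy, almost surely $\Phi_t>0$ for all $t<\infty$.
\end{Lem}

\begin{Thm}\label{thm:test}
In the model of Subsection 1.2, let $\tau$ be the ruin time of any optimal strategy. Then, up to null sets,
\[
\Big\{\int_0^\infty r_ty_t\md t<\infty\Big\}\subset\Big\{\mP[\tau=\infty\,|\,\mG]>0\Big\}\subset\Big\{\int_0^\infty(r_t\wedge1)\,y_t\md t<\infty\Big\}.
\]
If $r$ has bounded paths, the three events coincide, and ruin is certain if and only if $I_\infty=\infty$ a.s. If $r$ is deterministic, bounded or not, then
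\[
\mP[\tau=\infty]>0\iff I_\infty<\infty\iff\int_0^\infty y_t^2\md t<\infty .
\]
\end{Thm}

\begin{proof}
\textbf{Part I: the first inclusion.} By Lemma \ref{lem:noliq}, $d_k:=1-\Phi_{T_{k+1}}/\Phi_{T_k}$ lies in $[0,1)$. Since $A>2^{-k-1}$ on $[T_k,T_{k+1})$, inequality \eqref{upper} gives
\[
\mE[\Phi_{T_k}-\Phi_{T_{k+1}}\,|\,\mG_{T_k}]\le2^{k+1}\mE[D_{T_k}\,|\,\mG_{T_k}]\le c\,w_k\Phi_{T_k},
\]
that is, $\mE[d_k|\mG_{T_k}]\le cw_k$. On $\{I_\infty<\infty\}$ we have $\sum w_k<\infty$ by Lemma \ref{lem:rate}, and hence $\sum d_k<\infty$ by the conditional Borel--Cantelli lemma. Therefore $\Phi_\infty=\Phi_{T_0}\prod_{k\ge0}(1-d_k)>0$.

\textbf{Part II: the second inclusion.} The quantity $D_{T_k}$ may be dominated by rare scenarios in which $A$ is large, so we first localise it. For $L>1$ let
\[
T_k':=\inf\{t\ge T_k:A_t>L2^{-k}\},\qquad b_k:=2^k\,\mE_{T_k}\Big[\int_{[T_k,T'_k)}A_t\md H_t\Big].
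\]
For each $t$, the numbers $2^kA_t$ which do not exceed $L$ sum to at most $2L$. Hence $\mE[\sum b_k]\le2L\,\mE[H_\infty]\le2L$. The maximal inequality gives $\mP_{T_k}[T_k'<\infty]\le1/L$, so \eqref{upper} at time $T_k'$ yields
\[
2^kD_{T_k}\le b_k+cw_k/L .
\]
Insert this into \eqref{lower}, multiplied by $2^k$, and fix $L$ large. On $\{\tau=\infty\}$ we have $Y_{T_k}\to\infty$ and $\mP_{T_k}[\tau<\infty]\to0$. So on this event $w_k\le c_*(\psi(Y_{T_k})+b_k)$ for all large $k$, with a constant $c_*$. Consequently, the sequence
\[
e_k:=\big(w_k-c_*\exp(-RX^C_{T_k})\big)^+
\]
is summable a.s.\ on $\{\tau=\infty\}$.

For $M\in\mathbb N$ let $\Gamma:=\{\sum e_k\le M\}$ and $q:=\mP[\Gamma|\mG]$. Multiply the inequality $\sqrt{w_k}\le\sqrt{c_*}\exp(-RX^C_{T_k}/2)+\sqrt{e_k}$ by $\one_\Gamma$, condition on $\mG$ and square. This gives
\[
q^2w_k\le2c_*\,m(T_k)^2+2\,\mE[e_k\one_\Gamma\,|\,\mG].
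\]
Put $\bar w_n:=\sup\{w_k:T_k\in[n,n+1)\}$, with $\sup\emptyset=0$. Lemma \ref{lem:square} shows $q^2\sum\bar w_n\le c+2M$. Wherever $\mP[\tau=\infty|\mG]>0$, we have $q>0$ for some $M$, and thus
\begin{equation}\label{wbar}
\sum_n\bar w_n<\infty .
\end{equation}
On $[T_k,T_{k+1})$ we have $y_t\le2^{k+1}\Lambda_t\le2w_k$. Consider those intervals which start in $[n,n+1)$. Up to time $n+1$ they contribute at most $2\bar w_n$ to $\int(r\wedge1)y\md t$. Only the last one can extend further, and it adds at most $2^{k+1}\int_{T_k}^\infty r\Lambda\md t=2w_k$. Hence $\int_0^\infty(r\wedge1)y\md t\le4\sum\bar w_n<\infty$.

\textbf{Part III: deterministic rates.} For large $k$ we have $A_{T_k}=2^{-k}$, and therefore
\[
T_{k+1}-T_k\ge\frac1{2w_k},\qquad\int_{T_k}^{T_{k+1}}y_t\md t=\log2,\qquad \frac{w_{k+1}}2\le y\le2w_k\ \mbox{ on }[T_k,T_{k+1}].
\]
By the last two relations and Lemma \ref{lem:rate}, the quantities $\int y^2\md t$, $\sum w_k$ and $I_\infty$ are finite simultaneously. If they are finite, Part I applies. Conversely, if $\mP[\tau=\infty]>0$, then $w_k\to0$ by \eqref{wbar}. By the first relation, each late unit interval contains at most one $T_k$, so \eqref{wbar} gives $\sum w_k<\infty$.
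\end{proof}

\begin{Ex}[Deterministic rates]\label{ex:det}
If $r_t=(1+t)^{-\alpha}$ with $0\le\alpha<1$, then $y_t\sim r_t$ by l'H\^opital's rule. Ruin is certain if and only if $\alpha\le1/2$.

Now let $\md\rho_t=(a\rho_t+b)\md t+\delta\sqrt{\rho_t}\md W_t$ be a CIR process, independent of $X$, with $b,\delta>0$ and $\rho_0=0$. A company which discounts by $e^{-\rho_t}$ as in \cite{em}, but cannot observe $\rho$, effectively uses
\[
\Lambda_t=\mE[e^{-\rho_t}]=\Big(1+\frac{\delta^2}{2a}(e^{at}-1)\Big)^{-2b/\delta^2}.
\]
For $a>0$ we have $y_t\to2ab/\delta^2$, and ruin is certain. For $a=0$ we obtain the hyperbolic factor $(1+\delta^2t/2)^{-2b/\delta^2}$. It is integrable if $2b>\delta^2$. Then $I_\infty=b(2b/\delta^2-1)$, and the company survives with positive probability.

The same hyperbolic curve is the expected discounting factor for a gamma distributed constant rate \cite{weitzman}. If that rate is observed, ruin is certain. So the initial yield curve does not decide the question.
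\end{Ex}

\begin{Ex}[Rates driven by a CIR process]
If $r=\rho$ is mean-reverting ($a<0$), as in \cite{bandini}, then $(r\wedge1)y$ is a function of a recurrent diffusion which is positive on $(0,\infty)$. Ruin is certain.

Let instead $a=0$ and $r_t=(1+\rho_t)^{-\alpha}$ with $0<\alpha<1$. We claim that $y/r$ lies between positive constants, which may depend on $b,\delta,\alpha$. Put $u:=1+\rho_0$. By scaling, $1+\rho$ stays above $u/2$ during $[0,u^\alpha]$ with a probability bounded away from zero, so $A_0\ge u^\alpha/c$. Conversely, $\Lambda_t\le\exp(-t(1+\max_{[0,t]}\rho)^{-\alpha})$ gives $\mE[\Lambda_t]\le c_n((u+t)^\alpha/t)^n$ for every $n$. Taking $n(1-\alpha)>1$ and using $\Lambda\le1$ on $[0,u^\alpha]$, we get $A_0\le cu^\alpha$. The Markov property proves the claim.

The test thus concerns $\int_0^\infty(1+\rho_t)^{-2\alpha}\md t$. Here $2\sqrt{\rho}/\delta$ is a Bessel process of dimension $4b/\delta^2$. In dimension at most $2$ it is recurrent, and the integral diverges. In higher dimension, the time integral of a bounded function $f\ge0$ of this process is a.s.\ finite or a.s.\ infinite together with $\int_0^\infty zf(z)\md z$, see \cite{xue}. So survival is possible if and only if $2b>\delta^2$ and $\alpha>1/2$.
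\end{Ex}

\begin{Ex}[The realised path does not decide either]
Let $\mP[\zeta=n]=2^{-n-1}$ for $n\ge1$ and $\mP[\zeta=\infty]=1/2$. Let $r_t=1$ before $\zeta$, let $r_t=2^{-\zeta}\zeta^{-2}$ from $\zeta$ on, and let $r$ generate $\{\mG_t\}$. Then $A_0<\infty$, and $y_t\le2e/n^2$ for $n-1\le t<n\le\zeta$. Hence $I_\infty<\infty$ exactly on $\{\zeta=\infty\}$. The company can survive only in the scenario where the rate stays constant forever, although a rate \emph{known} to be constant makes ruin certain.
\end{Ex}

\subsection{The case of low interest rates}
Now let $r\le\bar r\le1$. We write $o(1)$ for deterministic quantities which tend to zero as $\bar r\to0$, uniformly in $x$, $s$, the rate process and the optimal strategy. In this regime the constants of Proposition \ref{prop:crude} can be identified.

\begin{Prop}\label{prop:sharp}
For every fixed $M$ we have $|R\mu D_s-\Lambda_s|\le o(1)\Lambda_s$ on $\{\psi(Y_s)\le My_s\}$.
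\end{Prop}

\begin{proof}
On this set $\psi(Y_s)\le M\bar r$, so $Y_s\to\infty$ uniformly. Fix $h\in(0,1)$. Choose $z_0\ge1$ such that $e^{Rz}\varphi'(z)$ varies at most by the factor $e^{Rh^2}$ on $[z_0-1,\infty)$.

\textbf{Part I: the upper bound.} Withhold the units in $[C_s,C_s+h)$ and all later units with $z_v\le z_0$. Then \eqref{alpha} holds with $\alpha=1-e^{-Rh(1-h)}$. As $\Lambda\le\bar rA$, the right side of \eqref{with2} is at most $h\Lambda_s+ce^{Rz_0}\bar rD_s$, and the left side is at least $(\mu-\eps-c_\eps\bar r)\mE_s[A_\tau G_{\tau+}]$. The last term of \eqref{with1} is at most $o(1)\Lambda_s$, by Lemma \ref{lem:delay} and \eqref{upper}. Since $\eps$ is arbitrary,
\[
\mu\big(1-e^{-Rh(1-h)}\big)D_s\le(h+o(1))\Lambda_s .
\]
Letting $h\to0$ gives $R\mu D_s\le(1+o(1))\Lambda_s$.

\textbf{Part II: the lower bound at a high surplus.} We pay $h$ in advance. Let $Y'$ equal $Y$ up to $\theta$ and $\xi$ afterwards. The units paid along $Y'$ have $z_v\ge z_0$, so $\varphi'(z_v-h)\le(1+\alpha')\varphi'(z_v)$ with $\alpha':=e^{Rh(1+h)}-1$. By Lemma \ref{lem:mart}, the process $\varphi(Y'_t)-\varphi(Y'_t-h)-\alpha'(H_t-H_s)$, $t\ge s$, is a supermartingale in the enlarged filtration. Its initial value is at most $c\psi(Y_s)$. Integration against $\Lambda_t\md t$ yields
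\[
\mE_s\big[\big(\varphi(\xi)-\varphi(\xi-h)\big)A_\theta\big]\le cA_s\psi(Y_s)+\alpha'D_s .
\]
Together with \eqref{adv1}, \eqref{adv2} and $\Lambda_\theta\le\bar rA_\theta$, this gives
\[
h\Lambda_s\le\mu\alpha'D_s+cA_s\psi(Y_s)+\frac{2\eps+(z_0+2c_\eps)\bar r}{\psi(z_0)}\big(A_s\psi(Y_s)+D_s\big).
\]
Use \eqref{upper} in the last term and choose $\eps$ small. We find an $\eta=\eta(h)>0$ such that, for all small $\bar r$ and all $s$,
\begin{equation}\label{high}
\mu\alpha'D_s\ge h(1-h)\Lambda_s\quad\mbox{on }\{\psi(Y_s)\le\eta y_s\}.
\end{equation}

\textbf{Part III: a high surplus is reached quickly.} Let $\psi(Y_s)\le My_s$, and put $\ell:=\bar r^{-1/2}$ and $\varrho:=\inf\{t\ge s:\psi(Y_t)\le\eta y_t\}$. A unit paid in $[s,\varrho)$ satisfies $\eta\Lambda_{t_v}\le cA_{t_v}\varphi'(z_v)$. So \eqref{upper} gives $\mE_s[C_{\varrho\wedge(s+\ell)}-C_s]\le c/\eta$. Hence, with conditional probability at least $1-o(1)$, all of the following hold:
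\begin{gather*}
C_{\varrho\wedge(s+\ell)}-C_s<\frac{Y_s}2\wedge\frac{\mu\ell}4,\qquad\inf_{t\ge s}(X_t-X_s)>-\frac{Y_s}2,\\
X_{s+\ell}-X_s\ge\frac{\mu\ell}2,\qquad A_{s+\ell}\le\ell A_s .
\end{gather*}
If in addition $\varrho>s+\ell$, then $Y_{s+\ell}\ge Y_s+\mu\ell/4$ and $y_{s+\ell}\ge y_s/(e\ell)$. This implies $\psi(Y_{s+\ell})\le cM\ell e^{-R\mu\ell/4}y_{s+\ell}$, which contradicts $\varrho>s+\ell$ for small $\bar r$. Thus $\mP_s[\varrho\le s+\ell]\ge1-o(1)$, and so $\mE_s[\Lambda_\varrho]\ge(1-o(1))\Lambda_s$.

Since $y$ is right-continuous and $Y_\varrho\ge Y_{\varrho+}$, inequality \eqref{high} applies at time $\varrho$. With $D_s\ge\mE_s[D_\varrho]$ we get $\mu\alpha'D_s\ge(h(1-h)-o(1))\Lambda_s$. Let $h\to0$.
\end{proof}

\begin{Thm}\label{thm:low}
There is a function $\epsilon$ with $\epsilon(0+)=0$, depending only on the law of $X-x$, with the following property. For every $x>0$, every short rate as in Subsection 1.2 with $r\le\bar r$, and every optimal strategy,
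\[
\mE\bigg[\sup_{t\ge1/\bar r}\Big|\,\mP[\tau>t\,|\,\mG]-\varphi(x)\exp\Big(-\frac1{R\mu}\int_0^tr_uy_u\md u\Big)\Big|\bigg]\le\epsilon(\bar r).
\]
\end{Thm}

\begin{proof}
Define
\[
\Delta_t:=\int_{[0,t)}(R\mu-y_u)\md H_u-\int_0^t\varphi(Y_u)\md I_u,\qquad Z_s:=R\mu D_s-\varphi(Y_s)\Lambda_s .
\]
We show that $\Delta$ is small. Integrating the martingale of Lemma \ref{lem:mart} against $r_t\Lambda_t\md t$ gives $\varphi(Y_s)\Lambda_s=\mE_s[\int_s^\infty\varphi(Y)r\Lambda\md t+\int_{[s,\infty)}\Lambda\md H]$. Therefore, using \eqref{upper},
\begin{equation}\label{pot}
Z_s=\mE_s\Big[\int_{[s,\infty)}A\md\Delta\Big],\qquad\mE_s\Big[\int_{[s,\infty)}A\,|{\rm d}\Delta|\Big]\le c\varphi(Y_s)\Lambda_s .
\end{equation}
If $\varphi(Y_s)>0$, then $\psi(Y_s)\le e^{-RX_s^C}$. We use Proposition \ref{prop:sharp} where $\psi(Y_s)\le My_s$, and \eqref{pot} elsewhere. This gives, for every fixed $M$,
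\begin{equation}\label{Z}
|Z_s|/A_s\le o(1)\,y_s+cM^{-1/2}\sqrt{y_s}\,e^{-RX^C_s/2}.
\end{equation}

\textbf{Part I: intervals on which $A$ is nearly constant.} Fix $N>1$ and $\eta\in(0,1/2)$, and let $\nu:=\nu_N$. Constants $c'$ may depend on $N$ and $\eta$. Put $S_0:=0$ and
\[
S_{j+1}:=\inf\{t>S_j:|A_t/A_{S_j}-1|\ge\eta\}.
\]
These times are finite and tend to infinity. We write $\sum'$ for sums over the $j$ with $S_j<\nu$. The identity $2\sqrt u=1+u-(\sqrt u-1)^2$ shows
\[
\mE_{S_j}\big[\sqrt{A_{S_{j+1}}}\big]\le(1-\eta^2/18)\sqrt{A_{S_j}} .
\]
Say that $j$ has level $k$ if $2^{-k-1}<A_{S_j}\le2^{-k}$, and let $n_k$ be the number of such $j$. By the last inequality, seen from any index of level $k$, the expected number of further indices of level $k$ is at most $c'$. Hence $\mE_{T_k}[n_k^2]\le c'$. An index of level $k$ has $S_j\ge T_k$ and $y_{S_j}\le2w_k$. Lemma \ref{lem:rate} now gives
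\begin{equation}\label{ysum}
\mE\Big[{\sum}'y_{S_j}\Big]\le c',
\end{equation}
and the levels with $n_k>L$ contribute at most $c'/L$ to this expectation.

\textbf{Part II: the errors at the times $S_j$.} For the levels with $n_k>L$ we use $|Z_{S_j}|/A_{S_j}\le cy_{S_j}$. Consider the remaining indices with $S_j\in[n,n+1)$ and $S_j<\nu$. On this interval $\Lambda$ varies at most by the factor $e$, so $\sqrt{y_{S_j}}$ is comparable to $2^{k/2}\sqrt{\Lambda_n}$ at level $k$. The sum of these $\sqrt{y_{S_j}}$ is therefore at most $cL$ times their maximum. By the Cauchy--Schwarz inequality and Lemma \ref{lem:square}, the sum of $\sqrt{y_{S_j}}\,m(S_j)$ over all remaining indices is at most $cL(\sum'y_{S_j})^{1/2}$. With \eqref{Z} and \eqref{ysum} we obtain
\[
\mE\Big[{\sum}'|Z_{S_j}|/A_{S_j}\Big]\le o(1)+c'/L+c'LM^{-1/2}.
\]
As $L$ and $M$ are arbitrary, the left side is $o(1)$. Next,
\[
\frac{|Z_{S_{j+1}}|}{A_{S_j}}\le L\,\frac{|Z_{S_{j+1}}|}{A_{S_{j+1}}}+cy_{S_j}\one_{[A_{S_{j+1}}>LA_{S_j}]}.
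\]
The last event has conditional probability at most $1/L$. For the index with $S_j<\nu\le S_{j+1}$, the first term is at most $cL\bar r$. Hence also $\mE[\sum'|Z_{S_{j+1}}|/A_{S_j}]=o(1)$.

\textbf{Part III: $\Delta$ is small.} Let $\chi_j:=A_{S_j}^{-1}\int_{[S_j,S_{j+1})}A\md\Delta$, and let $\bar\chi_j$ be the same expression with $|{\rm d}\Delta|$. By \eqref{pot} and Part II,
\[
\mE\Big[{\sum}'\big|\mE_{S_j}[\chi_j]\big|\Big]=o(1).
\]
An adapted increasing process $Q$ starting at zero, with $\mE_s[\int_{[s,\infty)}\md Q]\le K$ for all $s$, satisfies $\mE[Q_\infty^2]\le2K^2$; this is the energy inequality \cite[Chapter VI]{dm}. So \eqref{pot} gives $\mE_{S_j}[\bar\chi_j^2]\le cy_{S_j}^2$, and \eqref{ysum} gives $\mE[\sum'\bar\chi_j^2]\le c'\bar r$. By Doob's inequality, the partial sums of $\sum'\chi_j$ have expected maximal modulus $o(1)$. The largest $\bar\chi_j$ with $S_j<\nu$, which bounds the contribution of an incomplete interval, also has mean $o(1)$.

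Replacing $A/A_{S_j}$ by $1$ changes these integrals up to time $\nu$ by at most $\eta\int_{[0,\nu)}|{\rm d}\Delta|$, whose mean is at most $\eta(c+N)$. Since $\eta$ is arbitrary, $\mE[\sup_{t\le\nu}|\Delta_t|]=o(1)$.

\textbf{Part IV: the survival function.} Condition on $\mG$ and use $\int y\md H\le\bar rH_\infty$. We get
\[
\Phi_t=\varphi(x)-\frac1{R\mu}\int_0^t\Phi_u\md I_u+E_t,
\]
where $E^*:=\sup_{t\le\nu}|E_t|$ has mean $o(1)$. Solving this linear equation shows that $\Phi_t$ and $\varphi(x)e^{-I_t/(R\mu)}$ differ by at most $2E^*$ for $t\le\nu$. Both functions are non-increasing, and $I_\nu\ge N-1$ if $\nu<\infty$. So after $\nu$ both lie in $[0,e^{-(N-1)/(R\mu)}+2E^*]$. As $N$ is arbitrary,
\[
\mE\Big[\sup_{t\ge0}\big|\Phi_t-\varphi(x)e^{-I_t/(R\mu)}\big|\Big]=o(1).
\]
Finally, let $\ell:=1/\bar r$. For $z\ge0$ we have $\mP^z[\ell<\tau^0<\infty]\le\mE^z[e^{-RX_\ell/2}]\le e^{-\gamma\ell}$. Thus, for $t\ge\ell$,
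\[
\Phi_{t+}\le\mP[\tau>t\,|\,\mG]\le\Phi_{t-\ell}+e^{-\gamma\ell}.
\]
Since $I_t-I_{t-\ell}\le\bar r$, the theorem follows.
\end{proof}

\begin{Ex}
In the Brownian model $R=2\mu/\sigma^2$, so the ruin intensity is $\frac{\sigma^2}{2\mu^2}r_ty_t$. For a constant rate $\bar r\to0$ and any of our surplus processes, $\bar r^2\tau/(R\mu)$ converges in law. The limit is zero with probability $\psi(x)$ and standard exponential otherwise. For the hyperbolic factor of Example \ref{ex:det},
\[
\mP[\tau=\infty]=\varphi(x)\exp\Big(-\frac b{R\mu}\Big(\frac{2b}{\delta^2}-1\Big)\Big)+o(1)\qquad\mbox{as }b\to0,
\]
uniformly in $\delta^2\in(0,2b)$.
\end{Ex}

\subsection{Conclusion}
Whether dividend maximisation leads to certain ruin depends on the discounting. The results reflect a simple balance. One more unit of reserve costs interest at the rate $r_t$. It lowers the ruin intensity at the relative rate $R$, and ruin destroys a business worth about $\mu/y_t$. Cost and benefit agree when the intensity equals $r_ty_t/(R\mu)$. Theorem \ref{thm:low} justifies this formula for low rates. Theorem \ref{thm:test} shows that its integral decides about survival for all bounded or deterministic rates.

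For random rates with unbounded paths, Theorem \ref{thm:test} leaves open the scenarios in which only one of its two integrals is finite. Heavy-tailed claims, rates correlated with the surplus, and discounting factors which can increase, such as the observed exponential CIR process of \cite{em}, are not covered.

\section{Appendix}\label{app}

\subsubsection*{Proof of Lemma \ref{lem:phi}}
The function $\varphi/\mu$ is the scale function of $X$. It is continuous on $[0,\infty)$ and satisfies the first identity in \eqref{exit}. Moreover, $\varphi'(0+)$ equals $2\mu/\sigma^2$ if $\sigma>0$ and $\mu\lambda/p^2$ if $\sigma=0$; see \cite{kkr}. Wald's identity gives $\mu\mE^z[\theta]=\mE^z[X_\theta]-z\le L\,\mP^z[X_\theta=L]$.

The ratio $\varphi(z)/\varphi(z+h)$ is the probability that $X$ gains $h$ before it loses more than $z$, so it increases in $z$. Hence $-\log\varphi$ is convex on $(0,\infty)$. It is positive and tends to zero, so its right derivative is right-continuous and bounded away from zero on bounded sets. Cram\'er's estimate \cite{bd} says $-\log\varphi(z)\sim\psi(z)\sim c_0e^{-Rz}$ with $c_0\in(0,\infty)$. Bound the derivative by the difference quotients over $[z-h,z]$ and $[z,z+h]$, and let first $z\to\infty$ and then $h\to0$. This gives $e^{Rz}\varphi'(z)\to Rc_0$, and the assertions follow. \hfill$\square$

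\subsubsection*{Proof of Lemma \ref{lem:rate}}
The event $F_k:=\{\sup_{t\ge T_k}A_t\le2^{1-k}\}$ satisfies $\mP[F_k|\mG_{T_k}]\ge1/2$. For all $t$ we have $\sum_{k:T_k\le t}2^k\one_{F_k}\le4/A_t$. For $T_k<\nu:=\nu_N$ write $\Lambda_{T_k}=\int_{T_k}^\nu r\Lambda\md t+\Lambda_\nu$. Then
\[
\sum_{k:T_k<\nu}w_k\one_{F_k}\le4I_\nu+4y_{\nu-}\one_{[0<\nu<\infty]}\le4N .
\]
Taking expectations proves the first claim. Hence $\sum w_k<\infty$ wherever $I_\infty$ and $\sup_ty_t$ are both finite.

Let $\theta_n:=\inf\{t:y_t\ge n\}$, so that $\theta_n\to\infty$. On $\{\theta_n<\infty\}$, with conditional probability at least $1/2$, the process $A$ never exceeds $2A_{\theta_n}$ afterwards, and then $I_\infty\ge n/2$. Thus on $\{\sup y=\infty\}$ we have $\mP[I_\infty\ge M|\mG_{\theta_n}]\ge1/2$ for all $n\ge2M$. Martingale convergence shows $I_\infty=\infty$ there. So $I_\infty<\infty$ implies $\sum w_k<\infty$. Conversely, $I_{T_{k+1}}-I_{T_k}\le2^{k+1}\int_{T_k}^\infty r\Lambda\md t=2w_k$. \hfill$\square$

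\subsubsection*{Proof of Lemma \ref{lem:exist}}
Put $f_t(z):=p-\lambda\mE[U_1\wedge z]-r_tz$. Suppose that a strategy is followed up to a stopping time $\theta\le\tau$, when the company is \emph{wound up}: it pays $Y_\theta^+$ and nothing afterwards. Integration by parts of $\Lambda_tY_t^+$ shows that the value is
\begin{equation}\label{carry}
x+\mE\Big[\int_0^\theta\Lambda_tf_t(Y_t)\md t\Big].
\end{equation}
For $\theta=\tau$ this is $V^C$. There is no term at infinity, because $\mE|X_t|=O(t)$ and $t\,\mE[\Lambda_t]\to0$. The integrand is dominated by $\Lambda_t(c+r_t|X_t|)$, which is integrable since $\int_0^\infty tr_t\Lambda_t\md t=\int_0^\infty\Lambda_t\md t$. So $V:=\sup V^C<\infty$.

Encode such a strategy by the process $K$ which equals $C$ up to $\theta$ and $\infty$ afterwards. These $K$ are exactly the adapted, non-decreasing, left-continuous processes with $K_0=0$ and $K_t\in[0,X_t]\cup\{\infty\}$ for a.e.\ $t$. Their class is closed under maxima and minima. It is also closed under monotone limits, after passing to left-continuous versions.

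The value $\mathcal J(K)$ given by \eqref{carry} is the integral of a random function of $(t,K_t)$, which is continuous on $[0,X_t]\cup\{\infty\}$. Therefore $\mathcal J$ is continuous under monotone limits, and
\[
\mathcal J(K\wedge K')+\mathcal J(K\vee K')=\mathcal J(K)+\mathcal J(K').
\]
We conclude by a standard lattice argument. Choose $K^n$ with $\mathcal J(K^n)\ge V-2^{-n}$. The last identity and $\mathcal J\le V$ give $\mathcal J(\inf_{i\ge n}K^i)\ge V-2^{1-n}$. So $\liminf_nK^n$ has value $V$. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{lem:value}}
Restart $X$ from $z$ at time $s$. Its increments are independent of $\mF_s\vee\mG$.

(a) The dividends in $[s,s+t)$ are at most $\bar X_t:=\sup_{u\le t\wedge\tau^0}X_u$. We have $\mE^z[(\bar X_\infty-z)\one_{[\tau^0<\infty]}]\le\int_0^\infty\psi(u)\md u\le1/R$. Doob's inequality gives $\mE^z[\sup_{u\le t}|X_u-z-\mu u|]\le c\sqrt t$. Hence
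\[
\mE^z[\bar X_t]\le z+c_\eps+(\mu\varphi(z)+\eps)t .
\]
Integrate this against $r_{s+t}\Lambda_{s+t}\md t$ and apply $\mE_s$.

(b) We may assume $\eps<\mu$. Wait until the surplus is at least $L$, and then pay at the constant rate $\mu':=\mu-\eps/2$ until ruin. Choose $L$ so large that the second phase lasts forever with probability at least $(\mu-\eps)/\mu'$. By \eqref{exit}, this phase is reached with probability at least $\varphi(z)$. Also by \eqref{exit}, the waiting costs at most $\mu\Lambda_s\mE^z[\theta]\le c_\eps\varphi(z)\Lambda_s$. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{lem:mart}}
Let $\varphi_n(z):=\int\varphi(z+u)j_n(u)\md u$, where $j_n$ is a smooth probability density supported in $(0,1/n)$. Each $\varphi(X_{t\wedge\tau^0}+u)$ with $u\ge0$ is a martingale, so the generator of $X$ annihilates $\varphi_n$ on $[0,\infty)$. By It\^o's formula,
\[
\varphi_n(Y_t)+\int_0^{C_t}\varphi_n'(z_v)\md v
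\]
is a martingale in the enlarged filtration. The case $n=1$ and Lemma \ref{lem:phi} give $\mE[\int_0^{C_\infty}e^{-Rz_v}\md v]<\infty$. Moreover $\varphi_n\to\varphi$ on $\mathbb R$, and on $[0,\infty)$ we have $\varphi_n'\to\varphi'$ and $0\le\varphi_n'(z)\le ce^{-Rz}$. Dominated convergence proves the first claim.

Dividends only lower the surplus, so $\mP_t[\tau=\infty]\le\varphi(Y_t)$. By L\'evy's zero--one law, $\varphi(Y_t)\to1$ on $\{\tau=\infty\}$. After $\tau$ we have $\varphi(Y_t)=0$. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{lem:delay}}
Under the measure with density $e^{-R(X_t-X_0)}$ the process $X$ has a finite negative mean, so the expectation of $\tau^0$ is at most $c(1+X_0)$. Thus
\[
g(z):=\mE^z\Big[\int_0^{\tau^0}e^{-RX_t}\md t\Big]\le c(1+z)e^{-Rz}.
\]
For $s\le t<\tau$,
\[
\psi(Y_t)\le e^{-RY_t}=e^{-R(X_t-C_s)}+R\int_{C_s}^{C_t}e^{-R(X_t-v)}\md v .
\]
Moreover $X-C_s\ge0$ on $[s,\tau)$ and $X-v\ge0$ on $[t_v,\tau)$. Since $\Lambda$ is non-increasing, the strong Markov property at $s$ and at $t_v$ gives
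\[
\mE_s\Big[\int_s^\tau\Lambda_t\psi(Y_t)\md t\Big]\le\Lambda_sg(Y_s)+R\,\mE_s\Big[\int_{C_s}^{C_\infty}\Lambda_{t_v}g(z_v)\md v\Big].
\]
The units with $(1+z_v)y_{t_v}\le\eta$ contribute at most $c\eta D_s$. Choose $\eta\le1$ with $c\eta\le\eps$.

Among the other units, consider those with $j-1\le z_v<j$, where $j\ge1$. They exist only if $j+1>\eta/\bar r$. None of them is paid before
\[
\theta_j:=\inf\{t\ge s:\ Y_{t+}\le j,\ A_t\le(j+1)\Lambda_t/\eta\}.
\]
Those paid at $\theta_j$ have measure at most $1$. By right-continuity and Lemma \ref{lem:value}(a), all later dividends are worth at most $cj\Lambda_s/\eta$. So the other units together contribute at most
\[
\frac c\eta\,\Lambda_s\sum_{j+1>\eta/\bar r}j^2e^{-Rj}.
\]
This proves the lemma without the factor $\varphi(Y_s)$, which is enough for $Y_s\ge1$.

If $Y_s<1$, let $\theta$ be the exit time of $Y_s+X_t-X_s$, $t\ge s$, from $[0,1)$. By \eqref{exit}, both $\mE_s[\theta-s]$ and $\mP_s[\theta<\tau]$ are at most $c\varphi(Y_s)$. Split the integral at $\theta$ and apply the bound just proved on $\{\theta<\tau\}$. \hfill$\square$

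\subsubsection*{Proof of Lemma \ref{lem:square}}
All expectations in this proof are conditional on $\mG$. We have
\[
e^{-RX^C_t/2}=e^{-RX_t/2}+\frac R2\int_0^{C_t}e^{-R(X_t-v)/2}\md v,
\]
and $e^{\gamma t-RX_t/2}$ is a martingale. Optional stopping at $t_v$ gives, for $t\in[n,n+1)$,
\[
m(t)\le e^{-\gamma n}+c\sum_{j\le n}e^{-\gamma(n-j)}u_j,\qquad u_j:=\mE\Big[\int_{C_j}^{C_{j+1}}e^{-Rz_v/2}\md v\Big].
\]
By Young's convolution inequality it suffices to show $\sum u_j^2\le c$.

Let $O_j$ be the oscillation of $X$ on $[j,j+1]$. Then $\mE[e^{RO_j}]\le c$, because $\mE[e^{RU_1}]<\infty$. On any interval $(\int e^{Rv/2}\md v)^2\le\frac4R\int e^{Rv}\md v$. Since $z_v=X_{t_v}-v$, it follows that
\[
\Big(\int_{C_j}^{C_{j+1}}e^{-Rz_v/2}\md v\Big)^2\le\frac4R\,e^{RO_j}\int_{C_j}^{C_{j+1}}e^{-Rz_v}\md v\le ce^{RO_j}(H_{j+1}-H_j).
\]
The Cauchy--Schwarz inequality gives $u_j^2\le c\,\mE[H_{j+1}-H_j]$, and $\mE[H_\infty]\le1$. \hfill$\square$

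\subsubsection*{Proof of Lemma \ref{lem:noliq}}
If $\sigma=0$, ruin requires a claim, so $\Phi_t\ge\varphi(0)e^{-\lambda t}>0$. Let $\sigma>0$. Put $\zeta:=\inf\{t:\Phi_t=0\}$ and suppose that $\mP[\zeta\le T]>0$ for some constant $T$. On $\{\zeta<\infty\}$ we have $Y_{\zeta+}\le0$ and hence $\tau\le\zeta$.

\textbf{Part I: a payment shortly before ruin.} The $\{\mG_t\}$-stopping times $\zeta_n:=\inf\{t:\Phi_t<1/n\}$ increase to $\zeta$, and $\Phi_{\zeta_n}>0$ by left-continuity. Since $\Phi$ decreases only through dividends, on $\{\zeta<\infty\}$ a payment occurs in $[\zeta_n,\zeta]$ with positive probability given $\mG$.

Let $\varrho:=\inf\{t:r_t>q\}$. By Doob's maximal inequality we can fix $q>0$ so large that the event
\[
\big\{\zeta\le T,\ \sup_t\mP[\varrho\le T+2\,|\,\mG_t]\le1/2\big\}
\]
has positive probability. Let $\eta\in(0,1)$. For large $n$, by the same inequality, this event keeps positive probability if we also require $\sup_t\mP[\zeta_n\le T,\,\zeta>\zeta_n+\eta\,|\,\mG_t]\le\eta$. Hence there is a rational $v$ such that $s:=t_v$ satisfies
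\[
s\le T,\qquad\mP_s[\varrho>T+2]\ge1/2,\qquad\mP_s[\tau>s+\eta]\le\eta
\]
on a set $\Gamma\in\mF_s$ of positive probability.

\textbf{Part II: this payment is not optimal.} Put $z_1:=p/(2\lambda+2q)$, so that $f_t\ge p/2$ on $[0,z_1]$ for $t<\varrho$. Let $0<h<z_1/2$. On $\Gamma$, withhold the units in $[v,v+h)$ and proceed as follows.
\begin{itemize}
\item If $\tau>\varrho\wedge(s+\eta)$, pay the withheld money at time $\varrho\wedge(s+\eta)$ and return to $C$.
\item If $\tau\le\varrho\wedge(s+\eta)$ and $Y_{\tau+}<0$, wind up at $\tau$.
\item If $\tau\le\varrho\wedge(s+\eta)$ and $Y_{\tau+}=0$, continue without dividends. Wind up when the surplus leaves $[0,z_1)$, and at the latest at $\varrho\wedge(\tau+1)$.
\end{itemize}
We compare values by \eqref{carry}. The loss before $\tau$ is at most $(\lambda+q)h\eta\Lambda_s$, and the integrand after $\tau$ is at least $\Lambda_tp/2$. Since $\sigma>0$, the process $X$ started at $h$ stays in $(0,z_1)$ for one unit of time with probability at least $c_qh$, where $c_q>0$ does not depend on $h$ or $\eta$. So the gain after $\tau$ is at least
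\[
\frac p2\,e^{-2q}\Lambda_s\,c_qh\;\mP_s\big[\tau\le s+\eta,\ Y_{\tau+}=0,\ \varrho>T+2,\ C_\infty\ge v+h\big].
\]
On $\Gamma$ we have $C_\infty>v$, and ruin by time $s+\eta$ with $Y_{\tau+}<0$ requires a claim in $(s,s+\eta]$. As $h\to0$, the last probability therefore has a limit of at least $1/2-(1+\lambda)\eta$. If first $\eta$ and then $h$ is chosen small, the expected gain on $\Gamma$ exceeds the expected loss. This contradicts the optimality of $C$. \hfill$\square$

\end{document}
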